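\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NP}{\textsf{NP}}
\renewcommand{\P}{\textsf{P}}
\newcommand{\Omeg}{\bm{\Omega}}
\newcommand{\omeg}{\bm{\omega}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A SHARP APPROXIMATION THRESHOLD FOR COSPARSE PROJECTION
IN MULTILEVEL UNDECIMATED WAVELET FRAMES}
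\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the projection onto the $k$-cosparse vectors can be
approximated when the analysis operator is a one-dimensional undecimated
wavelet transform. Fix any orthogonal or biorthogonal pair of finite wavelet
filters with real algebraic coefficients, and fix a sufficiently large number
of levels (five suffice for the Haar, 5/3 and 9/7 wavelets). Given a
binary-encoded signal of length~$n$, we ask for a vector with at most
$k+n^\alpha$ nonzero coefficients whose error is at most $2^{n^\beta}$ times
that of the $k$-cosparse projection. This task is \NP-hard if
$\alpha+\beta<1$, and blockwise thresholding solves it if $\alpha+\beta>1$.
If $(1+\varepsilon)k$ nonzero coefficients are allowed, for a fixed
$\varepsilon>0$, the optimal error can be matched in polynomial time.
\end{abstract}

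\section{Introduction}

In the cosparse analysis model~\cite{NDEG13}, a signal $\x\in\R^n$ is
recovered from a few linear measurements by using the knowledge that
$\Omeg\x$ has at most $k$ nonzero entries, for a known operator~$\Omeg$.
Following~\cite{TGP14}, we call such a signal $k$-cosparse. The analysis
versions of Iterative Hard Thresholding and CoSaMP~\cite{GNEGD14} have to
solve the projection problem
\begin{equation}\label{prob}
  \dist_k(\omeg):=\min_{\z\in\R^n}\{\,\norm{\omeg-\z}_2 :
  \norm{\Omeg\z}_0\le k\,\}\tag{$k$-CoSP}
\end{equation}
in every iteration.

Tillmann, Gribonval and Pfetsch~\cite{TGP14} proved that \eqref{prob} is
strongly \NP-hard when $\Omeg$ is part of the input, and asked how well it can
be approximated. The question matters because the recovery guarantees of
Giryes et al.~\cite{GNEGD14} assume a \emph{near-optimal projection}, that is,
a constant-factor approximation for~\eqref{prob}.

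In applications, however, $\Omeg$ comes from a short list of structured
transforms, about which hardness for arbitrary matrices says nothing. Apart
from finite differences, the standard example is the undecimated, or
translation-invariant, wavelet transform~\cite{CD95}. There are good reasons
to expect it to be tractable in one dimension. For an orthogonal wavelet it is
a tight frame, and its decimated version is handled exactly by thresholding.
With a fixed number of levels it is also a convolution with short filters,
like the finite difference and fused Lasso operators, for which dynamic
programming solves~\eqref{prob}~\cite[Section~4.2]{GNEGD14}.

We show that this expectation fails for every finite wavelet filter pair with
real algebraic coefficients, once the number of levels reaches an explicit
constant. Unless $\P=\NP$, no polynomial-time algorithm for binary-encoded
signals achieves even the factor $2^{n^{1-\delta}}$, for any $\delta>0$. We
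also determine the exponents in the trade-off between the factor and the number
of additional nonzero coefficients. The best exponents are attained by a
blockwise form of the thresholding heuristic of~\cite{GNEGD14}. We know of no
earlier hardness result for~\eqref{prob} with a wavelet frame.

The reduction carries a running sum along the signal. This is a familiar way
of encoding \textsc{Subset Sum} in problems of small width, see,
e.g.,~\cite{CP16}. The difficulty here is that we cannot choose the
constraints: all of them must be found among the rows of a given transform.

\section{Complexity of Cosparse Projection for Wavelet Frames}

We identify a Laurent polynomial $f=\sum_i f_i\zeta^i$ with the functional
$\ip{f}{\x}=\sum_i f_ix_i$. A \emph{filter bank} is a finite list of nonzero
Laurent polynomials with coefficients in a number field $\F\subset\R$. Its
analysis operator $\Omeg$ for signals of length $n$ has as rows the $n$ cyclic
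shifts of each filter. The bank is always fixed, constants may depend on it,
and algorithms compute exactly in~$\F$.

A \emph{wavelet pair} consists of filters $H,G$ such that
\begin{equation}\label{eq:pr}
  H(-1)=G(1)=0,\qquad
  H(\zeta)G(-\zeta)-H(-\zeta)G(\zeta)\ \text{ is a nonzero monomial.}
\end{equation}
These are the usual conditions of a vanishing moment and perfect
reconstruction for compactly supported orthogonal and biorthogonal
wavelets~\cite{CDF92}. Put $\Phi_0=1$ and
\[
  \Phi_l=\Phi_{l-1}(\zeta)\,H(\zeta^{2^{l-1}}),\qquad
  \Psi_l=\Phi_{l-1}(\zeta)\,G(\zeta^{2^{l-1}}).
\]
The \emph{undecimated transform with $J$ levels} is the analysis operator of
the bank $\Psi_1,\dots,\Psi_J,\Phi_J$.

For $\alpha,\beta\ge0$, an \emph{$(\alpha,\beta)$-projection} for the input
$(\omeg,k)$ is a vector $\z\in\F^n$ with
\[
  \norm{\Omeg\z}_0\le k+n^{\alpha}\qquad\text{and}\qquad
  \norm{\omeg-\z}_2\le 2^{n^{\beta}}\dist_k(\omeg).
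\]
Our main result is the first of the next two theorems. The second shows that
it is sharp.

\begin{theorem}\label{thm:hard}
Fix a wavelet pair $H,G$ with real algebraic coefficients and an integer
$J\ge5$ such that, for $\mu\in\C\setminus\{0\}$,
\begin{equation}\label{eq:zeros}
  H(-\mu)=H(-\mu^2)=H(-\mu^4)=\dots=H(-\mu^{2^{J-3}})=0
  \quad\Longrightarrow\quad\abs{\mu}=1.
\end{equation}
Let $\Omeg$ be the undecimated transform with $J$ levels, and fix
$\alpha,\beta\ge0$ with $\alpha+\beta<1$. Given $k$ and a binary-encoded
$\omeg\in\Z^n$, it is \NP-hard to compute an $(\alpha,\beta)$-projection.
\end{theorem}

\begin{theorem}\label{thm:alg}
For every fixed filter bank, each of the following can be computed in
polynomial time from $k$ and $\omeg\in\mathbb{Q}^n$:
\begin{enumerate}
\item[(i)] an $(\alpha,\beta)$-projection, for fixed $\alpha,\beta\ge0$ with
  $\alpha+\beta>1$;
\item[(ii)] a vector $\z$ with $\norm{\Omeg\z}_0\le(1+\varepsilon)k$ and
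  $\norm{\omeg-\z}_2\le\dist_k(\omeg)$, for fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every wavelet pair satisfies \eqref{eq:zeros} for large $J$. A violation gives
$J-2$ distinct zeros of $H$ on one side of the unit circle. So if $H$ has at
most $h$ zeros in $0<\abs\zeta<1$ and at most $h$ in $\abs\zeta>1$, then
Theorem~\ref{thm:hard} applies to all $J\ge\max\{5,h+3\}$. We have $h\le2$ for
the Haar wavelet, the Daubechies wavelets of lengths $4$ and $6$, and the 5/3
and 9/7 wavelets.
\end{remark}

\begin{remark}\label{rem:weak}
The signals in our reduction have entries with polynomially many bits. Unlike
the result of~\cite{TGP14}, Theorem~\ref{thm:hard} therefore does not assert
hardness in the strong sense.
\end{remark}

The idea of the proof is as follows. A large component in $\omeg$ forces most
rows of $\Omeg$ to be nonzero. The remaining rows form wires, each of which
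transmits one real number. A wire that amplifies exponentially towards its
ends has its two end values prescribed very accurately by $\omeg$. If these
values differ, the wire must be cut, at the price of some nonzero
coefficients. Whether the cut lies to the left or to the right of the middle
encodes a bit, and a second wire adds up the values found in the middles.

A cut may also pass through the middle and produce a value other than the two
intended ones. We therefore start from a robust form of \textsc{Subset Sum},
which follows from a known result on promise constraint satisfaction. For
relational structures $\mathbf A,\mathbf B$, a \emph{polymorphism} is a
homomorphism from a finite power of $\mathbf A$ to~$\mathbf B$.

\begin{theorem}[{\cite[Section~5]{BBKO21}, extending \cite{AGH17}}]\label{thm:pcsp}
Let $\mathbf A,\mathbf B$ be finite relational structures with a homomorphism
$\mathbf A\to\mathbf B$. Suppose that, for some constant $c$, every
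polymorphism depends on at least one and at most $c$ of its arguments. Then it
is \NP-hard to distinguish constraint systems satisfiable in $\mathbf A$ from
those unsatisfiable in~$\mathbf B$.
\end{theorem}

\begin{lemma}\label{lem:sum}
Fix a finite set $\cR\subset\R$ containing $0$ and $1$. Given positive integers
$a_0,\dots,a_t$, it is \NP-hard to distinguish the cases
\begin{itemize}
\item[] \textup{Yes:} $\sum_{i=1}^t a_i\sigma_i=a_0$ for some
  $\sigma\in\{0,1\}^t$;
\item[] \textup{No:} $\abs{\sum_{i=1}^t a_i\sigma_i-a_0}\ge1$ for all
  $\sigma\in\cR^t$.
\end{itemize}
\end{lemma}

\begin{proof}
Equip $\{0,1\}$ and $\cR$ with the relations $x+y=1$ and $x+y+z=1$. Viewed as a
function of sets, a polymorphism $f$ sums to $1$ over every partition of the
coordinates into two or three possibly empty parts. Hence
$f(X\cup Y)=f(X)+f(Y)$ for disjoint $X,Y$, and the weights $f(\{i\})$ sum
to~$1$. The partial sums of the positive weights are distinct elements of
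$\cR$, as are those of the negative weights. Thus Theorem~\ref{thm:pcsp}
applies with $c=2\abs{\cR}$.

Given a system of such equations in which every variable occurs, multiply the
$l$-th equation by $B^l$, for $l=1,2,\dots$, and add the results. Over $\cR$,
the residual of each equation lies in a fixed finite set. For a large integer
constant $B$, the combined residual therefore has modulus at least $1$ unless
all residuals vanish.
\end{proof}

From now on, $H,G,J$ are as in Theorem~\ref{thm:hard}. In the next four lemmas,
signals and shifts are indexed by~$\Z$. The signals form the algebraic dual of
the space of Laurent polynomials. Consequently, a Laurent polynomial that
vanishes on the common null space of a family of Laurent polynomials is a
finite linear combination of that family. We refer to this fact as
\emph{duality}.

Let $j=J-2$, $D=2^j\ge8$ and $\Phi=\Phi_j$. For $0\le\rho<D$, \emph{track}
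$\rho$ of a signal $\x$ is the sequence
\[
  (T_\rho\x)_m=\ip{\zeta^{Dm+\rho}\Phi}{\x},\qquad m\in\Z .
\]
The shifts of $\Psi_1,\dots,\Psi_j$ are the \emph{fine} rows. All other rows
are \emph{coarse}. A coarse row applies to a single track a shift of one of
the filters
\[
  g_1=G(\xi),\qquad g_2=H(\xi)G(\xi^2),\qquad g_3=H(\xi)H(\xi^2),
  \qquad\text{where }\xi=\zeta^D .
\]
By \eqref{eq:pr}, $H(\zeta)$ has no zero in $\C\setminus\{0\}$ in common with
$G(\zeta)$ or with $H(-\zeta)$. In particular, $H(1)G(-1)\ne0$. Condition
\eqref{eq:pr} also says that $H,G$ is a basis of $\R[\zeta^{\pm1}]$ over
$\R[\zeta^{\pm2}]$. By iteration, the decimated system
\begin{equation}\label{eq:basis}
  \{\zeta^{Dm}\Phi : m\in\Z\}\ \cup\
  \{\zeta^{2^lm}\Psi_l : m\in\Z,\ 1\le l\le j\}
\end{equation}
is a basis of $\R[\zeta^{\pm1}]$ over $\R$, with finitely supported dual
signals.

We first select two tracks that can be controlled independently.

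\begin{lemma}\label{lem:tracks}
There is an $r\in\{1,3\}$ such that $T=(T_0,T_r)$ and $\cK=\ker T$ have the
following properties.
\begin{enumerate}
\item[(a)] On any finite interval, each element of $\cK$ agrees with an element
  of $\cK$ of polynomial growth. A unit impulse on either track, with zero on
  the other, has a preimage of polynomial growth.
\item[(b)] There is a finitely supported sequence $q\ne0$ such that $(q,0)$ and
  $(0,q)$ have finitely supported preimages.
\item[(c)] Each row, except for the coarse rows on tracks $0$ and $r$, is
  nonzero on some finitely supported element of~$\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r\in\{1,3\}$. The module $\R[\zeta^{\pm1}]$ is free of rank $D$ over the
principal ideal domain $\R[\xi^{\pm1}]$. By the Smith normal form, it has a
basis $b_1,\dots,b_D$ such that $\Phi,\zeta^r\Phi$ generate the same submodule
as $d_1b_1,d_2b_2$, for some nonzero $d_1,d_2\in\R[\xi^{\pm1}]$.

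We claim that every zero $\lambda\ne0$ of $d_1d_2$ has modulus~$1$. For such
$\lambda$ there is $(c_0,c_1)\in\C^2\setminus\{0\}$ such that
$(c_0+c_1\zeta^r)\Phi(\zeta)$ vanishes at all $D$-th roots of $\lambda$. Since
$r$ is odd, the first factor vanishes at no more than one of them. So $\Phi$ is
nonzero at no more than one of them. Now take square roots $j$ times, starting
from $\lambda$. At each step, at least one of the two roots is not a zero of
$H$. Choosing such roots, we reach $\mu$ with $\mu^D=\lambda$ and
$\Phi(\mu)\ne0$. If $H(-\mu^{2^l})\ne0$ for some $0\le l<j$, the other choice at
that step would lead to a second such root. Hence \eqref{eq:zeros} gives
$\abs\mu=1$, as claimed.

Use the sequences $y^{(i)}_m=\ip{\xi^mb_i}{\x}$ as coordinates for $\x$. This
change of coordinates and its inverse are finite convolutions. Up to another
change of this kind, $T\x$ consists of $y^{(1)}$ filtered by $d_1$ and
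$y^{(2)}$ filtered by $d_2$. By the claim, every solution of these two
recurrences with a finitely supported right-hand side grows at most
polynomially. The sequences $y^{(3)},\dots,y^{(D)}$ are unconstrained and may
be truncated. This proves~(a). For (b), let $q$ be a unit impulse filtered by
$d_1d_2$.

For (c), write a rational function uniquely as
$\sum_{\rho=0}^{D-1}\zeta^\rho P_\rho(\zeta^D)$ with rational functions
$P_\rho$, and call the residues $\rho$ with $P_\rho\ne0$ its \emph{classes}. If
a row $e$ vanishes on all finitely supported elements of $\cK$, it lies in the
module generated by $b_1,b_2$. Then all classes of $e/\Phi$ lie in $\{0,r\}$.
This excludes the coarse rows on other tracks. For a fine level $l$ and
$d=2^{l-1}$, we have
\[
  \frac{\Psi_l}{\Phi}=
  \frac{G(\zeta^d)}{H(\zeta^d)H(\zeta^{2d})\cdots H(\zeta^{D/2})}.
\]
If this function had a single class, the substitution
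$\zeta\mapsto\exp(\pi\mathrm{i}/d)\,\zeta$ would multiply it by a constant.
Then $G(-\zeta)/H(-\zeta)$ would be a multiple of $G(\zeta)/H(\zeta)$, although
the former has a pole at $1$ and the latter a zero. So there are at least two
classes. For $l\ge2$ they all have the same parity, and no shift moves them
into $\{0,r\}$. For $l=1$, such a shift exists only if there are exactly two
classes, with difference $\pm r$ modulo $D$. As $D\ge8$, this fails for $r=1$
or for $r=3$.
\end{proof}

Next, a few fine rows impose exactly one linear relation between the two
tracks. We write $\mathbf 1$ for the constant sequence.

\begin{lemma}\label{lem:couple}
There are a finite set $C$ of fine rows, coefficients $y_e\ne0$, and finitely
supported functionals $\tau,\tau'$ with $\ip{\tau}{\mathbf 1}\ne0$ and
$\ip{\tau'}{\mathbf 1}\ne0$, such that
\begin{equation}\label{eq:couple}
  \sum_{e\in C}y_e\ip{e}{\x}=\ip{\tau}{T_0\x}+\ip{\tau'}{T_r\x}
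  \qquad\text{for all }\x .
\end{equation}
If $C^-$ is obtained by deleting one row from $C$, then the restrictions to
$\cK$ of the rows in $C^-$ are linearly independent.
\end{lemma}

\begin{proof}
By duality, each combination of fine rows that vanishes on $\cK$ has the form
\eqref{eq:couple}, with a unique pair $\tau,\tau'$. Expanding $\zeta^r\Phi$ in
the basis \eqref{eq:basis} gives such a combination with
$\ip{\tau'}{\mathbf 1}\ne0$. Choose one that uses a minimal set $C$ of rows.
Suppose that a nontrivial combination of $C^-$ vanishes on $\cK$. By
minimality, its value of $\ip{\tau'}{\mathbf 1}$ is zero. Subtracting a
multiple of it from the chosen combination then removes a row, a contradiction.
Finally, $\Psi_l(1)=0$ and $\Phi(1)\ne0$, so \eqref{eq:couple} with
$\x=\mathbf 1$ gives $\ip{\tau}{\mathbf 1}=-\ip{\tau'}{\mathbf 1}$.
\end{proof}

We now build wires on a single track. Let $w$ be the largest number of
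consecutive positions spanned by one of $g_1,g_2,g_3$. A \emph{block} is a
vector $u$ on an interval of at least $w$ track positions with two properties.
Its first and last entries are nonzero, and the coarse rows inside the interval
that vanish on $u$ have null space $\R u$. Its \emph{gain} is the modulus of
the last entry divided by that of the first.

\begin{lemma}\label{lem:blocks}
The following exist:
\begin{itemize}
\item an \emph{up block} of gain at least $2$ and a \emph{down block} of gain
  at most $1/2$;
\item a \emph{tap block} $u$ whose interval contains the support of $\tau'$,
  with $\ip{\tau'}{u}\ne0$;
\item an \emph{adder}: an interval containing the support of $\tau$, and a set
  of coarse rows inside it whose null space $U$ has dimension two, such that
  the first entry, the last entry and $\tau$ are pairwise linearly independent
  functionals on~$U$.
\end{itemize}
\end{lemma}

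\begin{proof}
Let $\cN$ be the space of sequences annihilated by all shifts of $g_2$, and let
$m=\dim\cN$. No nonzero element of $\cN$ has $m$ consecutive zeros. Since $g_2$
vanishes at $1$ and has at least a double zero at $-1$, the space $\cN$
contains $\mathbf 1$, $((-1)^i)_i$ and $(i(-1)^i)_i$.

The filters $g_1,g_2,g_3$ have no common zero in $\C\setminus\{0\}$, so they
generate the unit ideal. Hence some $m$ coarse rows form a basis of the dual of
$\cN$. Let $v_1,\dots,v_m\in\cN$ be the dual basis. On any sufficiently large
interval, the shifts of $g_2$ together with $m-1$ or $m-2$ of these rows cut
out any prescribed line $\R v_a$ or plane $\R v_a+\R v_c$. Some $v_a$ is
unbounded to the right, some is unbounded to the left, and some has
$\ip{\tau'}{v_a}\ne0$. Suitable choices of endpoints give the three blocks.

For the adder, choose $c$ with $\ip{\tau}{v_c}\ne0$. There are infinitely many
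$i>0$ with $v_c(i)\ne0$. For these $i$, the vectors $(v_a(i)/v_c(i))_{a}$ are
pairwise distinct, because they determine the quotient $i(-1)^i/(-1)^i=i$. So
for some $a$, the quotient $v_a(i)/v_c(i)$ takes infinitely many values. Put
$U=\R v_a+\R v_c$. Choose a distant left endpoint at which the line
$U\cap\ker\tau$ does not vanish. Evaluation there is independent of $\tau$.
Evaluations far to the right have infinitely many directions on $U$, so we can
choose a right endpoint that avoids both previous directions.
\end{proof}

A \emph{chain} $u$ is a concatenation of translated nonzero multiples of up,
down and tap blocks, in which consecutive blocks share one position and agree
there. Let $Z(u)$ be the set of all coarse rows inside its interval that vanish
on $u$. For a vector $s$ on the same interval, the rows of $Z(u)$ that are
nonzero on $s$ are its \emph{defects}. A block is \emph{intact} if no defect
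lies inside it. On an intact block we have $s=\theta u$, and we call $\theta$
the \emph{amplitude}. Adjacent intact blocks have equal amplitudes.

A \emph{cut} of $u$ is a vector that equals $0$ on the first block and $u$ on
the last. Let $\nu\ge1$ be the least number of defects of any cut of any chain.
Fix a chain and a cut attaining $\nu$, and call this chain the \emph{fuse}. If
a chain $u$ contains a multiple of the fuse, we can extend the scaled cut by
$0$ to the left and by $u$ to the right. This creates no new defect, because
blocks have at least $w$ positions.

\begin{lemma}\label{lem:ratio}
There is a finite set $\cR\supseteq\{0,1\}$ with the following property. If $s$
is a cut of a chain $u$ with exactly $\nu$ defects, and $\tau'$ is translated
to a tap block of $u$, then $\ip{\tau'}{s}/\ip{\tau'}{u}\in\cR$.
\end{lemma}

\begin{proof}
Choose two intact blocks with amplitudes $\theta\ne\theta'$ and with no intact
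block between them. On the subchain from the left one to the right one,
$(s-\theta u)/(\theta'-\theta)$ is a cut. So this subchain contains all $\nu$
defects. It follows that $\theta=0$ and $\theta'=1$, that $s=0$ to the left of
the subchain, and that $s=u$ to its right. A coarse row involves at least two
positions and thus lies in at most one block. Hence the subchain has at most
$\nu+2$ blocks.

Up to translation and scaling, there are finitely many such subchains and
defect sets. Each defect set determines the cut. Indeed, a nonzero difference
of two cuts with that defect set vanishes on both end blocks, so it has a
defect. Adding a multiple of it to one of the cuts would give a cut with fewer
than $\nu$ defects.
\end{proof}

The coefficients in Lemma~\ref{lem:couple}, the blocks, the adder and the cut
of the fuse are solutions of linear systems over $\F$. We take them to be
defined over~$\F$.

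\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:hard}]
We reduce from Lemma~\ref{lem:sum}, with $\cR$ as in Lemma~\ref{lem:ratio}. Let
$a_0,\dots,a_t$ be an instance of sufficiently large encoding length~$\ell$.
Fix rational $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'<1$. For a
large integer constant $\kappa$, put
\[
  n=D\ell^{\kappa},\qquad N=\lceil n^{\alpha'}\rceil,\qquad
  L=2\lceil n^{\beta'}\rceil .
\]

\emph{Step 1: Spacers.} For each row $e$ covered by Lemma~\ref{lem:tracks}(c),
fix a finitely supported \emph{witness} in $\cK$ on which $e$ is nonzero,
consistently with translation by $D$. Call $e$ \emph{near} $C$ if the support
of its witness meets the support of a row of $C$. Only finitely many rows are
near $C$. Some of them may vanish on all elements of $\cK$ that are annihilated
by $C$. By duality, each of those is a combination of rows of $C$ and finitely
many entries of tracks $0$ and $r$. Fix these representations. The
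\emph{spacer} is a fixed chain so long that the tap block, with a spacer on
either side, covers every track position that occurs in them.

\emph{Step 2: Layout.} We describe one copy of the construction. An \emph{arm}
consists of $L+t\nu+O(1)$ down blocks attached on the left, or as many up
blocks attached on the right. Arms are attached at entries of modulus
$\Theta(1)$, and the constant is chosen so that at least $t\nu+1$ blocks of
each arm contain an entry of modulus at least~$2^L$.

On track $r$ we place $t$ \emph{selectors} $u^1,\dots,u^t$. Each is a chain of
the form
\[
  \text{arm, fuse, spacer, tap block, spacer, fuse, arm.}
\]
On track $0$ we place an \emph{accumulator} $u^0$. It is glued like a chain,
but also contains $t$ adders. Each adder is filled with a nonzero vector of
$U\cap\ker\tau$, whose end entries are nonzero by Lemma~\ref{lem:blocks}.
Before, between and after the adders we put runs of up and down blocks.
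Starting from the entry $1$, we take an up block when the current last entry
has modulus less than $1$, and a down block otherwise. Each run has length
$O(L+t)$ and is longer than a selector by at least a large constant $\Delta$.
All entries of this part of $u^0$ are $O(1)$, and the end entries of the runs
have modulus $\Theta(1)$. Finally, we attach an arm on either side.

Translate $C,C^-,\tau,\tau'$ together with the $i$-th adder, and denote the
results by $C_i,C_i^-,\tau_i,\tau'_i$. Place selector $i$ so that its central
tap block undergoes the same translation.

Suppose that track data $p$ are annihilated by the rows defining the blocks and
adders of $u^0$. Then $p=\theta_iu^0$ between adders $i$ and $i+1$, where
$\theta_0$ and $\theta_t$ refer to the two outer parts. Conversely, any
amplitudes $\theta_0,\dots,\theta_t$ determine such data on the accumulator. On
adder $i$, the vector $p-\theta_{i-1}u^0$ lies in $U$ and has first entry zero.
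Its last entry is $\theta_i-\theta_{i-1}$ times that of $u^0$. Hence
$\ip{\tau_i}{p}=\gamma_i(\theta_i-\theta_{i-1})$, where $\gamma_i$ does not
depend on $p$ and $\abs{\gamma_i}=\Theta(1)$. We scale $u^i$ so that
$\ip{\tau_i'}{u^i}=-\gamma_i$. For a signal $\x$ with such track data $p$,
identity \eqref{eq:couple} becomes
\begin{equation}\label{eq:balance}
  \sum_{e\in C_i}y_e\ip{e}{\x}
  =\gamma_i\Big(\theta_i-\theta_{i-1}
   -\frac{\ip{\tau_i'}{p}}{\ip{\tau_i'}{u^i}}\Big).
\end{equation}

Place $N$ copies side by side, at least $\Delta$ track positions apart from
each other and from the ends of the period. They fit, since
$Nt(L+t)=o(n)$ for large $\kappa$. The track positions covered by accumulators
and selectors are \emph{used}. The other positions on tracks $0$ and $r$ form
\emph{gaps} of length at least $\Delta$, all far from the sets $C_i$. We
suppress the index of the copy.

\emph{Step 3: From track data to signals.} Any $\x\in\cK$ can be
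\emph{localized} at selector $i$ as follows. Set it to zero outside an interval
that extends $\lfloor\Delta/2\rfloor$ track positions beyond both ends of the
selector. This creates nonzero entries on tracks $0$ and $r$ only near the two
endpoints. Cancel those on track $0$ by the finitely supported dual signals
of~\eqref{eq:basis}. For large $\Delta$, the result has zero data at all used
positions, agrees with $\x$ along selector $i$, and is annihilated by all
translates of $C$ in the layout other than~$C_i$.

Let $\bm\Gamma$ be the linear map that sends $\x\in\R^n$ to its used track
entries and its values on the rows of all sets $C_i^-$. We claim that every
unit vector has a preimage of norm $n^{O(1)}$. For a row of $C_i^-$,
Lemmas~\ref{lem:couple} and~\ref{lem:tracks}(a) give an element of $\cK$ of
polynomial growth that is $1$ on this row and $0$ on the rest of $C_i^-$, and
we localize it. For a used position, we restrict the impulse preimage from
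Lemma~\ref{lem:tracks}(a) to one period, and correct its values on the sets
$C_i^-$ by the signals just constructed. Only finitely many signals of
polynomial growth occur, up to translation, so the bound is uniform.

For data $p$ on the used positions, let $E(p)$ be the least-norm solution of
$\bm\Gamma\x=(p,0)$. The map $E$ is linear and $\norm{E}\le n^{O(1)}$.

\emph{Step 4: The instance.} Let $F_0$ consist, over all copies, of the sets
$C_i$ and $Z(u^i)$ for $1\le i\le t$, and the rows defining the blocks and
adders of $u^0$. Let $V\subseteq\R^n$ be its null space, and let
$F\supseteq F_0$ be the set of all rows of $\Omeg$ that vanish on $V$. By
\eqref{eq:balance}, for any amplitudes,
\begin{equation}\label{eq:V}
  E(p)\in V\quad\text{if $p$ has amplitudes $\theta_0,\dots,\theta_t$ and
  equals $(\theta_i-\theta_{i-1})u^i$ on selector $i$.}
\end{equation}

Choose $\bar\x\in V$ on which every row outside $F$ is nonzero. If
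$\bm v_1,\bm v_2,\dots$ is a basis of $V$, then $\sum_i m^i\bm v_i$ has this
property for some positive integer $m\le(J+1)n^2+1$.

Let $s^i_1$ and $s^i_0$ be the cuts of $u^i$ in its left and its right fuse,
respectively. Thus $s^i_\sigma=\sigma u^i$ between the fuses. In every copy,
define $p^0$ to be $a_is^i_0$ on selector $i$, $a_0u^0$ on the right arm of the
accumulator, and zero on the rest of the accumulator. Let $\omeg$ be the vector
$E(p^0)+M\bar\x$ rounded to integers, where the integer $M$ is so large that
\begin{equation}\label{eq:forced}
  \abs{\ip{e}{\omeg}}>2^L\norm{e}_2\qquad\text{for all rows }e\notin F .
\end{equation}
Finally, put $k=(J+1)n-\abs{F}+Nt\nu$. All these objects are computable in
polynomial time by linear algebra over~$\F$.

\emph{Step 5: Yes-instances.} Let $\sigma\in\{0,1\}^t$ be a solution. In every
copy, define $p^*$ by $a_is^i_{\sigma_i}$ on selector $i$ and by the amplitudes
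$\theta_i=\sum_{l=1}^i a_l\sigma_l$ on the accumulator. Put $\x^*=E(p^*)$. By
\eqref{eq:balance}, all rows of the sets $C_i$ vanish on $\x^*$. Let
$\x'\in V$ be the signal \eqref{eq:V} for the same amplitudes. Its data agree
with $p^*$ on the accumulators and between the fuses of each selector.

We claim that only $Nt\nu$ rows of $F$ are nonzero on $\x^*$. There are three
kinds of rows $e$.
\begin{enumerate}
\item Let $e\in F$ be a coarse row inside an accumulator or a selector. In the
  first case $\ip{e}{\x^*}=\ip{e}{\x'}=0$. In the second case $e\in Z(u^i)$ by
  \eqref{eq:V}, and exactly $\nu$ rows of $Z(u^i)$ are nonzero on $\x^*$.
\item Let $e$ be any other coarse row on track $0$ or $r$. One of its two end
  positions lies in a gap that continues for at least $(\Delta-w)/2$ positions
  beyond it. Translate the sequence $q$ of Lemma~\ref{lem:tracks}(b) into this
  gap so that its support meets that of $e$ exactly in this end position. The
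  finitely supported preimage lies in $V$, and $e$ is nonzero on it. Hence
  $e\notin F$.
\item Let $e\in F$ be a row covered by Lemma~\ref{lem:tracks}(c). It is near
  some $C_i$, since otherwise its witness would lie in $V$. Every element of
  $\cK$ annihilated by $C_i$ localizes to an element of $V$, so $e$ vanishes on
  all these elements. Thus $e$ has one of the representations fixed in Step~1.
  The signals $\x^*$ and $\x'$ agree on every term of it, so
  $\ip{e}{\x^*}=\ip{e}{\x'}=0$.
\end{enumerate}
This proves the claim, and so $\x^*+M\bar\x$ is $k$-cosparse. Since
$\theta_0=0$ and $\theta_t=a_0$, the difference $p^*-p^0$ vanishes on all arms.
Its other entries are $O(2^\ell)$. Step~3 now gives
\begin{equation}\label{eq:yes}
  \dist_k(\omeg)\le\norm{E(p^*-p^0)}_2+\sqrt n\le 2^{\ell}n^{O(1)} .
\end{equation}

\emph{Step 6: No-instances.} Suppose that some $\z\in\R^n$ satisfies
\begin{equation}\label{eq:test}
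  \norm{\Omeg\z}_0<k+N\qquad\text{and}\qquad\norm{\omeg-\z}_2\le2^{L/2}.
\end{equation}
By \eqref{eq:forced}, all rows outside $F$ are nonzero on $\z$. So fewer than
$N(t\nu+1)$ rows of $F$ are nonzero on $\z$, or equivalently on
$\x=\z-M\bar\x$. Choose a copy in which at most $t\nu$ rows of $F_0$ are
nonzero on $\x$. The used data $p$ of $\x$ satisfy
\[
  \norm{p-p^0}_\infty\le 2^L\eta,\qquad\text{where }\eta=O(2^{-L/2}).
\]
In this copy, each arm of selector $i$ has an intact block with an entry of
modulus at least $2^L$. The amplitudes $\lambda_i$ on the left and $\lambda_i'$
on the right therefore satisfy $\abs{\lambda_i}\le\eta$ and
$\abs{\lambda'_i-a_i}\le\eta$. In particular they differ, and
$(p-\lambda_iu^i)/(\lambda_i'-\lambda_i)$ is a cut of the subchain from one
block to the other.

Each of these $t$ cuts has at least $\nu$ defects. Hence each has exactly
$\nu$, and all other rows of $F_0$ in this copy vanish on $\x$. The accumulator
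thus has amplitudes $\theta_0,\dots,\theta_t$, and its arms give
$\abs{\theta_0}\le\eta$ and $\abs{\theta_t-a_0}\le\eta$. By \eqref{eq:balance}
and Lemma~\ref{lem:ratio},
\[
  \theta_i-\theta_{i-1}=\lambda_i+\sigma_i(\lambda_i'-\lambda_i)
  \qquad\text{for some }\sigma_i\in\cR .
\]
Summing over $i$ yields $\abs{\sum_i a_i\sigma_i-a_0}=O(t\eta)<1$. So for a
No-instance, no vector satisfies~\eqref{eq:test}.

For large $\kappa$ we have $n^\alpha<N$ and
$2^{n^\beta}2^\ell n^{O(1)}\le2^{L/2}$. By \eqref{eq:yes}, every
$(\alpha,\beta)$-projection for a Yes-instance therefore satisfies
\eqref{eq:test}. Testing \eqref{eq:test} distinguishes the two cases of
Lemma~\ref{lem:sum}.
\end{proof}

Theorem~\ref{thm:hard} carries over to the cosupport selection schemes
of~\cite{GNEGD14} and to other norms.

\begin{corollary}\label{cor:near}
Let $\Omeg$ be as in Theorem~\ref{thm:hard}, and fix $0<\delta<1$ and
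$0<p\le\infty$. Given $k$ and a binary-encoded $\omeg\in\Z^n$, it is \NP-hard
to select all but at most $k$ rows of $\Omeg$ so that the $\ell_p$-distance
from $\omeg$ to their null space is at most $2^{n^{1-\delta}}$ times the least
possible one. In particular, unless $\P=\NP$, the operator $\Omeg$ has no
polynomial-time near-optimal projection with a constant or polynomial factor.
\end{corollary}

\begin{proof}
The $\ell_p$- and $\ell_2$-distances agree up to a factor $n^{O(1)}$. For large
$n$, the orthogonal projection of $\omeg$ onto the selected null space is
therefore a $(0,1-\delta/2)$-projection.
\end{proof}

\begin{remark}
For the Haar wavelet, $\Omeg$ has entries in $\{-1,0,1\}$, as in~\cite{TGP14}.
Corollary~\ref{cor:near} includes the range $0<p\le1$, which the reduction
there does not cover. For an orthogonal wavelet normalized by
$\abs{H}^2+\abs{G}^2=1$ on the unit circle, we have
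$\Omeg^\top\Omeg=\bm I$. So perfect conditioning of the whole operator does not
help. The reduction exploits ill-conditioned subsets of its rows.
\end{remark}

It remains to prove the upper bounds. Part (i) makes the eigenvalue bound for
thresholding in~\cite[Section~4.1]{GNEGD14} quantitative. Both parts split the
signal into independent pieces at a small cost, in the spirit of
Baker~\cite{B94}.

\begin{proof}[\bf\itshape Proof of Theorem~\ref{thm:alg}]
(i) We may scale the filters so that their coefficients are algebraic integers.
Consider a submatrix of $\Omeg$ with at most $m$ columns. By Hadamard's
inequality, all conjugates of its minors have modulus $2^{O(m)}$. A nonzero
algebraic integer has norm of modulus at least $1$, so every nonzero minor has
modulus at least $2^{-O(m)}$. The product of the nonzero singular values is at
least the modulus of a nonzero minor of maximal size, and each singular value
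is at most $\norm{\Omeg}=O(1)$. Hence all nonzero singular values are at least
$2^{-O(m)}$.

Split the coordinates into $\lceil n/m\rceil$ intervals of length at most $m$.
Discard the rows of the $k$ entries of $\Omeg\omeg$ that are largest in
modulus, and the $O(n/m)$ rows that do not lie inside an interval. Let
$\Omeg_\Lambda$ consist of the other rows, and let $\z$ be the orthogonal
projection of $\omeg$ onto its null space. If $\z^*$ solves \eqref{prob}, then
$\Omeg\z^*$ is $k$-sparse, so
\[
  \norm{\Omeg_\Lambda\omeg}_2\le\norm{\Omeg\omeg-\Omeg\z^*}_2
  =O(\dist_k(\omeg)).
\]
Since $\Omeg_\Lambda$ is block diagonal, we obtain
\[
  \norm{\Omeg\z}_0\le k+O(n/m),\qquad
  \norm{\omeg-\z}_2\le2^{O(m)}\dist_k(\omeg).
\]
If $\alpha,\beta\le1$, take $m=\lceil n^\gamma\rceil$ for a rational
$\gamma\in(1-\alpha,\beta)$. If $\beta>1$, discard only the $k$ largest
entries, which gives the factor $2^{O(n)}$. If $\alpha>1$, return $\omeg$.
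These choices work for all large $n$, and bounded $n$ is handled by
enumeration.

(ii) Let the constant $c$ bound both the number of rows that start at a given
coordinate and the number that straddle a given boundary. Put
$Q=\lceil2c/\varepsilon\rceil$. If $k\le Q$, enumerate all supports. Otherwise,
scan the coordinates and close an interval as soon as at least $Q$ rows that
are nonzero on $\z^*$ start in it. This gives at most $k/Q+1\le2k/Q$ intervals,
each containing fewer than $Q+c$ such rows.

For every interval and every budget below $Q+c$, solve the projection problem
for the rows inside that interval by enumeration. Dynamic programming over the
right endpoint, the number of intervals and the total budget then minimizes the
total squared error, over all partitions into at most $2k/Q$ intervals with
total budget at most $k$. By the preceding paragraph, the minimum is at most
$\dist_k(\omeg)^2$. At most $2ck/Q\le\varepsilon k$ rows straddle the
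boundaries.
\end{proof}

\section{Conclusions}

For the undecimated wavelet frames of Theorem~\ref{thm:hard}, the
approximability question of~\cite{TGP14} has a sharp answer at the level of
exponents. With $n^\alpha$ additional nonzero coefficients, $0\le\alpha<1$, the
factor $2^{n^{\beta}}$ is attainable in polynomial time for $\beta>1-\alpha$
and, unless $\P=\NP$, not for $\beta<1-\alpha$. For these frames, the
near-optimal projections assumed in~\cite{GNEGD14} therefore cannot be computed
efficiently on all inputs unless $\P=\NP$.

This does not mean that recovery from measurements is hard, since a recovery
algorithm need not keep the value of $k$ fixed. Theorem~\ref{thm:alg}(ii)
suggests basing such guarantees on projections that may exceed $k$ by a small
fraction. These exist for every fixed one-dimensional filter bank, although our
running time $n^{O(1/\varepsilon)}$ is far from practical.

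We have not settled the boundary case $\alpha+\beta=1$, or transforms with
fewer levels than Theorem~\ref{thm:hard} requires. It also remains open
whether, for every wavelet, polynomial factors stay hard when the entries of
$\omeg$ are polynomially bounded integers (see Remark~\ref{rem:weak}).

\begin{thebibliography}{9}

\bibitem{NDEG13}
S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval,
``The cosparse analysis model and algorithms,''
\emph{Appl. Comput. Harmon. Anal.}, vol.~34, no.~1, pp.~30--56, 2013.

\bibitem{TGP14}
A.~M. Tillmann, R.~Gribonval, and M.~E. Pfetsch,
``Projection onto the cosparse set is NP-hard,''
in \emph{Proc. IEEE ICASSP}, 2014; arXiv:1303.5305.

\bibitem{GNEGD14}
R.~Giryes, S.~Nam, M.~Elad, R.~Gribonval, and M.~E. Davies,
``Greedy-like algorithms for the cosparse analysis model,''
\emph{Linear Algebra Appl.}, vol.~441, pp.~22--60, 2014; arXiv:1207.2456.

\bibitem{CD95}
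R.~R. Coifman and D.~L. Donoho,
``Translation-invariant de-noising,''
in \emph{Wavelets and Statistics}, Lecture Notes in Statistics, vol.~103,
pp.~125--150, Springer, 1995.

\bibitem{CP16}
D.~Cifuentes and P.~A. Parrilo,
``Exploiting chordal structure in polynomial ideals: A Gr\"obner bases
approach,''
\emph{SIAM J. Discrete Math.}, vol.~30, no.~3, pp.~1534--1570, 2016.

\bibitem{CDF92}
A.~Cohen, I.~Daubechies, and J.-C. Feauveau,
``Biorthogonal bases of compactly supported wavelets,''
\emph{Comm. Pure Appl. Math.}, vol.~45, no.~5, pp.~485--560, 1992.

\bibitem{BBKO21}
L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al,
``Algebraic approach to promise constraint satisfaction,''
\emph{J. ACM}, vol.~68, no.~4, article~28, 2021.

\bibitem{AGH17}
P.~Austrin, V.~Guruswami, and J.~H{\aa}stad,
``$(2+\varepsilon)$-Sat is NP-hard,''
\emph{SIAM J. Comput.}, vol.~46, no.~5, pp.~1554--1573, 2017.

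\bibitem{B94}
B.~S. Baker,
``Approximation algorithms for NP-complete problems on planar graphs,''
\emph{J. ACM}, vol.~41, no.~1, pp.~153--180, 1994.

\end{thebibliography}
\end{document}
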